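# Exact parameter range and worst-case complexity of three conjugate gradient techniques for vector optimization problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Yahaya, Kumam and Abubakar proved that their YPR, YLS and YHS conjugate gradient techniques converge globally under strong Wolfe steps when the parameters satisfy $0<\mu_1<1$ and $\mu_2>\mu_1$. We analyze the same techniques for all $0<\mu_1<\mu_2$, assuming a Lipschitz Jacobian and standard Wolfe steps. The ordering cone need not be finitely generated. On bounded level sets, convergence is guaranteed if and only if $\mu_1<2$. The worst-case number of iterations needed to reach an $\varepsilon$-critical point is then $\Theta(\varepsilon^{-2})$ for $\mu_1<1$ and $\Theta(\varepsilon^{-3})$ for $1\le\mu_1<2$. If the objective is only bounded below, this number is $\Theta(\varepsilon^{-2})$ for $\mu_1<1$ and $\exp(\Theta(\varepsilon^{-2}))$ for $\mu_1=1$, and convergence can fail for $\mu_1>1$. The counterexamples and lower bounds assume an Armijo constant of at most $1/2$, and the lower bounds let the dimension grow.

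*Key words and phrases:* conjugate gradient method; vector optimization; Wolfe conditions; worst-case complexity.

## 1. INTRODUCTION

Most convergence theorems for conjugate gradient (CG) techniques in vector optimization state that a criticality measure has lower limit zero. They do not say how many iterations are needed, or whether the restrictions on the parameters are necessary. We answer both questions for the three techniques of [19].

The single-objective case shows what is at stake. The Polak–Ribière–Polyak (PRP) technique can fail even with exact line searches [15]. Gilbert and Nocedal [8] gave two ways to obtain convergence. One keeps the CG parameter below the Fletcher–Reeves (FR) value. The other keeps it nonnegative and makes it small after a short step, which is their Property $(*)$. Dai [3] studied a weighted form of this property, and modified parameters with built-in sufficient descent appear in [17, 20].

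The vector optimization problem (VOP) is
$$\text{Minimize}_Q\ F(z),\qquad z\in\mathbb R^n,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^m$ is $C^1$ and the cone $Q\subset\mathbb R^m$ is closed, convex and pointed, with nonempty interior. We write $x\preccurlyeq_Q x'$ when $x'-x\in Q$. With $u(z)$ denoting the steepest descent direction of [10], a CG technique generates
$$z_{k+1}=z_k+t_kd_k,\qquad d_1=u(z_1),\qquad d_k=u(z_k)+\beta_kd_{k-1}\quad(k\ge2).\tag{1.2}$$

Such techniques were introduced by Lucambio Pérez and Prudente [12], and the Liu–Storey case was treated in [9]. Yahaya, Kumam and Abubakar [19] then proposed the YPR, YLS and YHS parameters, which depend on two constants $\mu_1,\mu_2$. Their Theorems 3.4–3.6 give $\liminf\|u(z_k)\|=0$ for $0<\mu_1<1$ and $\mu_2>\mu_1$. They assume a finitely generated cone, a Lipschitz Jacobian, a bounded level set and strong Wolfe steps.

The closest later work is [13]. It proves a general convergence theorem for FR-type parameters, with general cones and standard Wolfe steps, and without bounded level sets. Under the assumptions of that paper, its Theorem 4.3 and Lemma 3.4 below already give $\liminf\|u(z_k)\|=0$ for $\mu_1\le1$. We claim no novelty for this qualitative statement. Bounds of order $\varepsilon^{-2}$ are known for multiobjective steepest descent [7], and for CG parameters that are regularized to keep $\|d_k\|$ within a fixed multiple of the length of a steepest descent direction [11]. The formulas of [19] contain no such safeguard.

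We determine the worst-case number of iterations needed to reach $\|u(z_k)\|\le\varepsilon$. For a Lipschitz Jacobian, standard Wolfe steps and any $\mu_2>\mu_1$, the answer is the same for all three techniques.

**TABLE 1.** Worst-case number of iterations as $\varepsilon\to0$

| | Objective bounded below | Bounded level set |
|---|---|---|
| $0<\mu_1<1$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| $\mu_1=1$ | $\exp(\Theta(\varepsilon^{-2}))$ | $\Theta(\varepsilon^{-3})$ |
| $1<\mu_1<2$ | may fail to converge | $\Theta(\varepsilon^{-3})$ |
| $\mu_1\ge2$ | may fail to converge | may fail to converge |

The worst case is taken over all dimensions and all admissible steps. The lower bounds and failures are proved for Armijo constants $\rho\le1/2$.

Thus, in the range considered in [19], the convergence theorem holds with a sharp rate and fewer hypotheses. On bounded level sets it extends to $\mu_1<2$, and no further. In the range $1<\mu_1<2$ the parameter can exceed the FR value, and it need not tend to zero with the step length.

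Section 2 collects notation and two lemmas. Section 3 proves the upper bounds, Section 4 gives the matching examples, and Section 5 concludes.

## 2. PRELIMINARIES

Let $C$ be a compact set of unit vectors such that $\operatorname{cone}(\operatorname{conv}C)$ is the positive polar cone of $Q$. Then $x\preccurlyeq_Qx'$ if and only if $\langle p,x\rangle\le\langle p,x'\rangle$ for all $p\in C$. Fix $e\in Q$ with $0<\langle p,e\rangle\le1$ for all $p\in C$. For $Q=\mathbb R^m_+$ we take the canonical basis as $C$, and $e=(1,\dots,1)$. Put
$$\zeta(z,d):=\max_{p\in C}\langle JF(z)d,p\rangle,\qquad u(z):=\arg\min_d\Big\{\zeta(z,d)+\tfrac12\|d\|^2\Big\}.$$

**Definition 2.1.** A point $z$ is *$Q$-critical* if $\zeta(z,d)\ge0$ for all $d$, or equivalently if $u(z)=0$. It is *$\varepsilon$-critical* if $\|u(z)\|\le\varepsilon$.

**Definition 2.2.** [12] Let $0<\rho<\sigma<1$ and $\zeta(z,d)<0$. A step $t>0$ satisfies the *standard Wolfe conditions* if
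$$F(z+td)\preccurlyeq_QF(z)+\rho t\zeta(z,d)e,\qquad \zeta(z+td,d)\ge\sigma\zeta(z,d).\tag{2.3}$$
It satisfies the *strong* conditions if, in addition, $|\zeta(z+td,d)|\le\sigma|\zeta(z,d)|$.

The first lemma is standard; see [10].

**Lemma 2.1.**

(a) *The function $\zeta$ is continuous, $\zeta(z,\cdot)$ is sublinear, and $|\zeta(z,d)-\zeta(z',d)|\le\|JF(z)-JF(z')\|\|d\|$.*

(b) *$\zeta(z,u(z))=-\|u(z)\|^2$, and $\zeta(z,d)\ge-\|u(z)\|\|d\|$ for all $d$.*

*Proof.* Part (a) follows from the definition. For (b), let $-\lambda=\min_{\|w\|\le1}\zeta(z,w)$, attained at $w^*$. Then
$$\zeta(z,d)+\tfrac12\|d\|^2\ge-\lambda\|d\|+\tfrac12\|d\|^2\ge-\tfrac12\lambda^2,$$
with equality throughout at $d=\lambda w^*$. Hence $\|u(z)\|=\lambda$ and $\zeta(z,u(z))=-\lambda^2$. □

**Lemma 2.2.** (Wells [18]; see [1, Theorem 3.4]) *Let $(z_i,g_i,f_i)$ be any family in $\mathbb R^n\times\mathbb R^n\times\mathbb R$ such that, for some $M>0$ and all $i,j$,*
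$$|f_i-f_j-\langle g_j,z_i-z_j\rangle|\le M\|z_i-z_j\|^2,\qquad\|g_i-g_j\|\le M\|z_i-z_j\|.\tag{2.4}$$
*Then some $f:\mathbb R^n\to\mathbb R$ with $5M$-Lipschitz gradient satisfies $f(z_i)=f_i$ and $\nabla f(z_i)=g_i$ for all $i$.*

The cited theorem gives an interpolant with $L$-Lipschitz gradient whenever
$$f_i\le f_j+\tfrac12\langle g_i+g_j,z_i-z_j\rangle+\tfrac L4\|z_i-z_j\|^2-\tfrac1{4L}\|g_i-g_j\|^2\quad\text{for all }i,j.$$
Condition (2.4) implies this with $L=5M$.

## 3. MAIN RESULTS

Let $\mathcal L:=\{z\mid F(z)\preccurlyeq_QF(z_1)\}$.

**Assumption 3.1.** *$JF$ is $L$-Lipschitz on $\mathcal L$, and there are $p_0\in C$ and $\Delta>0$ such that $\langle p_0,F(z_1)-F(z)\rangle\le\Delta\langle p_0,e\rangle$ for all $z\in\mathcal L$.*

**Assumption 3.2.** *The diameter of $\mathcal L$ is at most $D<\infty$.*

The hypotheses of [19] imply both assumptions, because $\mathcal L$ is then compact. Assumption 3.1 is in force throughout this section. Assumption 3.2 is used only where stated.

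Fix $0<\mu_1<\mu_2$ and set $c:=1-\mu_1/\mu_2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\mu_1,\mu_2,\rho,\sigma$. Write
$$u_k:=u(z_k),\quad a_k:=\|u_k\|^2,\quad b_k:=-\zeta(z_k,d_k),\quad h_k:=\zeta(z_k,d_{k-1}),\quad s_k:=z_{k+1}-z_k.$$
By Lemma 2.1(b), the nonnegative parameters of [19] are
$$\beta_k=\frac{\theta_ka_k}{E_k},\qquad\theta_k:=\max\Big\{0,\ \mu_1-\frac{|\zeta(z_{k-1},u_k)|}{a_k}\Big\},\tag{3.5}$$
where
$$E_k:=\begin{cases}a_{k-1}+\mu_2|h_k|&\text{(YPR)},\\ b_{k-1}+\mu_2|h_k|&\text{(YLS)},\\ b_{k-1}+h_k+\mu_2|h_k|&\text{(YHS)}.\end{cases}$$

**Algorithm 1.**

- **Step 0.** Choose $z_1$ and one of the three formulas. Set $k=1$.
- **Step 1.** Compute $u_k$, and stop if $u_k=0$.
- **Step 2.** Form $d_k$ from (1.2) and (3.5).
- **Step 3.** Choose any $t_k$ satisfying (2.3).
- **Step 4.** Set $z_{k+1}=z_k+t_kd_k$, increase $k$ by one and return to Step 1.

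Let $N(\varepsilon)\le\infty$ be the number of iterates that precede the first $\varepsilon$-critical one. Sums over $k$ run over the steps performed. Limits refer to runs that do not stop.

We begin with sufficient descent. The estimate is that of [19], and the argument for the existence of steps follows [13, Proposition 2.3].

**Lemma 3.3.** *Algorithm 1 is well defined, its iterates lie in $\mathcal L$, and $b_k\ge ca_k$ for all $k$.*

*Proof.* Let $z\in\mathcal L$ and $\zeta(z,d)<0$. If $\zeta(z+t'd,d)\le\sigma\zeta(z,d)$ for all $t'\in[0,t]$, then integration gives
$$\langle p,F(z+td)-F(z)\rangle\le\sigma t\zeta(z,d)\le\rho t\zeta(z,d)\langle p,e\rangle\qquad(p\in C).$$
In particular $z+td\in\mathcal L$. By Assumption 3.1, this cannot hold for all $t>0$. So there is a first $t>0$ with $\zeta(z+td,d)=\sigma\zeta(z,d)$, and it satisfies (2.3). Moreover, every step satisfying (2.3) ends in $\mathcal L$.

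We have $b_1=a_1$. If $b_{k-1}>0$, then (2.3) gives $h_k\ge-\sigma b_{k-1}$, so $E_k>\mu_2|h_k|$ in all three cases. Sublinearity and $\theta_k\le\mu_1$ give
$$b_k\ge a_k-\beta_kh_k=a_k\,\frac{E_k-\theta_kh_k}{E_k}\ge ca_k.\tag{3.6}$$
The lemma follows by induction. □

Next we normalize the directions, as in [5, 13]. Let $r_k:=a_k$ for YPR and $r_k:=b_k$ for YLS and YHS. In each case $ca_k\le r_k\le b_k/c$. Put
$$y_k:=\frac{r_k}{\|d_k\|},\qquad\gamma_k:=\frac{\beta_kr_{k-1}}{r_k}.$$
Then $y_1=\|u_1\|$, and for $k\ge2$,
$$\frac{d_k}{r_k}=\frac{u_k}{r_k}+\gamma_k\frac{d_{k-1}}{r_{k-1}},\qquad\text{so that}\qquad\frac1{y_k}\le\frac1{c\|u_k\|}+\frac{\gamma_k}{y_{k-1}}.\tag{3.7}$$

**Lemma 3.4.** *The following hold for each of the three techniques.*

(a) *If $\mu_1<1$, then $\gamma_k\le q:=\mu_1/(1-\sigma+\sigma\mu_1)<1$.*

(b) *If $\mu_1\ge1$, then $\gamma_k\le\min\{\mu_1,\ \mu_1-1+L\|s_{k-1}\|/\|u_k\|\}$.*

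(c) *We have $t_kb_k\ge c\|s_k\|y_k\ge c^2(1-\sigma)y_k^2/L$, and*
$$\sum_k\|s_k\|y_k\le\frac{\Delta}{c\rho},\qquad\sum_ky_k^2\le\frac{L\Delta}{c^2\rho(1-\sigma)}.\tag{3.8}$$

*Proof.* For YPR, $\gamma_k=\theta_ka_{k-1}/E_k\le\theta_k$. For the other two techniques, (3.6) gives
$$\gamma_k\le\frac{\theta_kb_{k-1}}{E_k-\theta_kh_k}.$$
Since $\theta_k<\mu_2$, the denominator is at least $b_{k-1}$ for YLS, and also for YHS when $h_k\ge0$.

For YHS with $h_k<0$, the denominator equals $b_{k-1}-(1-\theta_k-\mu_2)|h_k|$, and $|h_k|\le\sigma b_{k-1}$. If $\mu_1\ge1$, then $\mu_2>1$ and the denominator is again at least $b_{k-1}$. If $\mu_1<1$, it is at least $(1-\sigma+\sigma\theta_k)b_{k-1}$.

For $\mu_1<1$ we therefore have $\gamma_k\le\theta_k/(1-\sigma+\sigma\theta_k)$ in every case. This bound increases with $\theta_k\le\mu_1$, which proves (a).

For $\mu_1\ge1$ we have $\gamma_k\le\theta_k$ in every case. Lemma 2.1 gives $|\zeta(z_{k-1},u_k)|\ge a_k-L\|s_{k-1}\|\|u_k\|$, which proves (b).

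The second condition in (2.3) gives
$$(1-\sigma)b_k\le\zeta(z_{k+1},d_k)-\zeta(z_k,d_k)\le L\|s_k\|\|d_k\|.$$
Since $b_k/\|d_k\|\ge cy_k$ and $t_kb_k=\|s_k\|b_k/\|d_k\|$, the first two inequalities in (c) follow. Pairing the first condition in (2.3) with $p_0$ and summing gives $\rho\sum_kt_kb_k\le\Delta$, and hence (3.8). □

The first theorem covers the parameter range of [19].

**Theorem 3.1.** *Consider Algorithm 1 with $\mu_1<1$, under Assumption 3.1. Let $\delta_k:=\min_{j\le k}\|u_j\|$ and $A_0:=c^4(1-q)^2\rho(1-\sigma)$. Then*
$$\sum_k\delta_k^2\le\frac{L\Delta}{A_0}.$$
*In particular, $N(\varepsilon)\le L\Delta/(A_0\varepsilon^2)$ and $\delta_k=o(k^{-1/2})$.*

*Proof.* Iterating (3.7) and using Lemma 3.4(a), we get
$$\frac1{y_k}\le\sum_{j=1}^k\frac{q^{k-j}}{c\|u_j\|}\le\frac1{c(1-q)\delta_k}.\tag{3.9}$$
Substituting this into (3.8) gives the bound on the sum. The other two claims follow because $\delta_k$ is nonincreasing. □

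Since (3.9) holds at every iteration, it also gives rates for convex problems. We use the merit function $\Phi(z):=\sup_x\min_{p\in C}\langle p,F(z)-F(x)\rangle$; see [16]. It is nonnegative and vanishes exactly at the weak Pareto points.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $A_1:=A_0\min_{p\in C}\langle p,e\rangle/L$. Suppose that, for some $\nu\ge0$, the function $\langle p,F\rangle-\frac\nu2\|\cdot\|^2$ is convex for every $p\in C$.*

(a) *If Assumption 3.2 holds, then $\Phi(z_{k+1})\le D^2/(A_1k)$.*

(b) *If $\nu>0$, then $\Phi(z_{k+1})\le(1-2\nu A_1)\Phi(z_k)$.*

*Proof.* For $z\in\mathcal L$, the supremum defining $\Phi(z)$ may be restricted to $x\in\mathcal L$, so it is finite. Convexity and Lemma 2.1(b) give
$$\min_{p\in C}\langle p,F(z)-F(x)\rangle\le\|u(z)\|\|x-z\|-\tfrac\nu2\|x-z\|^2.$$
By (2.3), Lemma 3.4(c) and (3.9), we have $\Phi(z_{k+1})\le\Phi(z_k)-A_1\delta_k^2$.

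Since $\Phi(z_k)\le\Phi(z_j)$ for $j\le k$, the displayed inequality gives $\Phi(z_k)\le D\delta_k$ in case (a) and $\Phi(z_k)\le\delta_k^2/(2\nu)$ in case (b). This proves (b). In case (a), $1/\Phi(z_k)$ increases by at least $A_1/D^2$ per step as long as $\Phi$ is positive. □

For $\mu_1\ge1$, the recursion (3.7) need not be a contraction. The next lemma compensates for this by bounding the sum of the $y_k$, rather than the sum of their squares.

**Lemma 3.5.** *Let $1\le\mu_1<2$ and $N\ge1$, and suppose that $\|u_k\|>\varepsilon$ for $1\le k\le N$. Put $\omega:=1/(c\varepsilon)$ and $\Lambda:=L\Delta/\varepsilon^2$. Then*
$$1\lesssim\Lambda\qquad\text{and}\qquad\omega\sum_{k=1}^Ny_k\lesssim\Lambda.$$

*Proof.* Since $y_1>\varepsilon$, (3.8) gives $1\lesssim\Lambda$ and $y_N\le y_1y_N/\varepsilon\lesssim L\Delta/\varepsilon$.

Let $\lambda:=\mu_1/2$, so that $\max\{\frac12,\mu_1-1\}\le\lambda<1$. For $2\le k\le N$, multiply the inequality in (3.7) by $y_ky_{k-1}$ and apply Lemma 3.4(b):
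$$y_{k-1}\le\lambda y_k+\Big(\omega y_{k-1}+\frac{L\|s_{k-1}\|}\varepsilon\Big)y_k.$$
If $y_k<2y_{k-1}$, we may replace the last factor by $2y_{k-1}$. Otherwise $y_{k-1}\le\lambda y_k$ holds directly. In both cases,
$$y_{k-1}\le\lambda y_k+2\omega y_{k-1}^2+\frac{2L}\varepsilon\|s_{k-1}\|y_{k-1}.$$
Summing over $2\le k\le N$ and using (3.8), we obtain
$$(1-\lambda)\sum_{k=1}^Ny_k\le y_N+2\omega\sum_ky_k^2+\frac{2L}\varepsilon\sum_k\|s_k\|y_k\lesssim\frac{L\Delta}\varepsilon.\qquad\square$$

**Theorem 3.2.** *Consider Algorithm 1 under Assumption 3.1.*

(a) *If $\mu_1=1$, then $\log(1+N(\varepsilon))\lesssim L\Delta/\varepsilon^2$.*

(b) *If $1\le\mu_1<2$ and Assumption 3.2 holds, then*
$$N(\varepsilon)\lesssim\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{LD}\varepsilon\Big).$$

*In both cases $\liminf_{k\to\infty}\|u(z_k)\|=0$.*

*Proof.* Let $N$ be any integer with $1\le N\le N(\varepsilon)$, and use the notation of Lemma 3.5.

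(a) Here $\gamma_k\le1$, so (3.7) gives $1/y_k\le k\omega$ for $k\le N$. Hence
$$\log(1+N)\le\sum_{k=1}^N\frac1k\le\omega\sum_{k=1}^Ny_k\lesssim\Lambda.$$

(b) We first bound the length of the path. Let $w_k:=d_k/\|d_k\|$ and $\chi_k:=\gamma_ky_k/y_{k-1}\ge0$. For $2\le k\le N$, the identity in (3.7) gives $\|w_k-\chi_kw_{k-1}\|\le\omega y_k$. Since $w_k$ and $w_{k-1}$ are unit vectors, $|1-\chi_k|\le\omega y_k$. As in [8], it follows that $\|w_k-w_{k-1}\|\le2\omega y_k$.

Summation by parts gives a discrete form of Fáry's inequality between length and total curvature [6]:
$$\sum_{k=1}^N\|s_k\|=\langle z_{N+1}-z_1,w_N\rangle-\sum_{k=2}^N\langle z_k-z_1,w_k-w_{k-1}\rangle\le D\Big(1+2\omega\sum_{k=1}^Ny_k\Big)\lesssim D\Lambda.\tag{3.10}$$

Now put $V_k:=\omega+1/y_k$. Then $V_1\le2\omega$ and $V_N\ge\omega$. By (3.7),
$$V_k\le2\omega+\frac{\gamma_k}{y_{k-1}}\le(\gamma_k+2\omega y_{k-1})V_{k-1}.$$
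Take logarithms, use $\log x\le x-1$ and Lemma 3.4(b), and sum over $2\le k\le N$. This gives
$$(2-\mu_1)(N-1)\le\log2+\frac L\varepsilon\sum_{k=1}^N\|s_k\|+2\omega\sum_{k=1}^Ny_k.$$
The bound in (b) now follows from (3.10) and Lemma 3.5.

In both cases $N(\varepsilon)$ is finite for every $\varepsilon>0$. On a run that does not stop, every $u_k$ is nonzero, so $\liminf\|u_k\|=0$. □

## 4. EXAMPLES AND DISCUSSIONS

This section shows that the orders in $\varepsilon$ and the parameter ranges in Theorems 3.1 and 3.2 cannot be improved.

**Theorem 4.3.** *Fix one of the three techniques, $0<\mu_1<\mu_2$, $0<\rho<\sigma<1$ with $\rho\le1/2$, and $L,\Delta,D>0$. Take the supremum of $N(\varepsilon)$ over all dimensions, cones, problems and runs of Algorithm 1. As $\varepsilon\to0$, its order is given by the first column of Table 1 under Assumption 3.1, and by the second column under Assumptions 3.1 and 3.2. The entry "may fail to converge" means that some run has $\inf_k\|u_k\|>0$. The same holds if only strong Wolfe steps are allowed.*

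The upper bounds were proved in Section 3. For the rest we prescribe the iterates first and interpolate afterwards, as in [2].

### 4.1. Reduction to sequences

All examples except Example 4.3 have $m=1$ and $Q=\mathbb R_+$. Given nonzero vectors $g_k$, define
$$d_1=-g_1,\quad d_k=-g_k+\theta_k\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1},\quad\theta_k=\max\Big\{0,\mu_1-\frac{|\langle g_k,g_{k-1}\rangle|}{\|g_k\|^2}\Big\}.\tag{4.11}$$
Call a finite or infinite sequence $(z_k,g_k,f_k)$ an *orbit* if, for some $t_k>0$,
$$z_{k+1}=z_k+t_kd_k,\qquad\langle g_{k+1},d_k\rangle=0,\qquad f_k-f_{k+1}\ge\tfrac12t_k\|g_k\|^2.\tag{4.12}$$

Suppose that $f$ interpolates an orbit, that is, $f(z_k)=f_k$ and $\nabla f(z_k)=g_k$. Then $h_k=0$ and $b_k=a_k$, so all three techniques reduce to (4.11). The steps satisfy the strong Wolfe conditions because $\rho\le1/2$. A finite orbit can be continued with the strong Wolfe steps constructed in Lemma 3.3.

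**Lemma 4.6.**

(a) *Suppose that the data $(z_k,g_k,f_k)$ satisfy (2.4), and that $\|z_k-z_1\|\le R$, $\|g_k\|\le R$ and $|f_k-f_1|\le R^2$ for all $k$. Then some interpolant satisfies Assumptions 3.1 and 3.2 with $L=5\max\{M,9\}$, $D=4R$ and $\Delta=2(1+L)R^2$.*

(b) *Suppose that the first coordinate of $z_k$ increases by at least $1$ at each step, that $\|g_k\|\le2$, and that $0\le f_k-f_{k+1}\le2$. Then some interpolant satisfies $f\ge\inf_kf_k-1$, and its gradient is Lipschitz with an absolute constant.*

*Proof.* (a) We may assume $z_1=0$ and $f_1=0$. Add the data $(z,2z,\|z\|^2)$ for all $\|z\|\ge2R$. For such $z$ we have $\|z-z_k\|\ge\|z\|/2\ge R$, so the enlarged family satisfies (2.4) with constant $\max\{M,9\}$. Apply Lemma 2.2. The level set lies in the ball $\|z\|<2R$, and there $f\ge-2R^2-2LR^2$.

(b) Choose a nonincreasing $\psi:\mathbb R\to\mathbb R$ that equals $f_k$ within distance $1/4$ of the first coordinate $z_k^{(1)}$. Join consecutive levels by rescaled copies of one smooth step, and extend by constants. Let $\chi:\mathbb R^n\to[0,1]$ be a smooth radial cutoff with a fixed profile, equal to $1$ near $0$ and supported in the ball of radius $1/4$. Then
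$$f(z)=\psi(z^{(1)})+\sum_k\chi(z-z_k)\langle g_k,z-z_k\rangle$$
has the stated properties. □

When all $g_k$ are unit vectors, (2.4) holds with $M\lesssim1$ as soon as
$$1+|f_j-f_k|\lesssim\|z_j-z_k\|^2\qquad(j\ne k).\tag{4.13}$$

We also use scaling. Suppose that $JF$ is $L_0$-Lipschitz, put $B=2\varepsilon L_0/L$, and replace $F$ by $2\varepsilon BF(\cdot/B)$. The new Jacobian is $L$-Lipschitz, and runs are mapped to runs by $z_k\mapsto Bz_k$. The quantities $\|u_k\|$, $D$ and $\Delta$ are multiplied by $2\varepsilon$, $B$ and $2\varepsilon B$, respectively.

For the lower bounds it therefore suffices to construct problems with
$$L\lesssim1,\qquad\Delta\lesssim K^2,\qquad\text{and, for the second column, }D\lesssim K,\tag{4.14}$$
on which $\|u_k\|\ge1$ for about $K^2$, $K^3$ or $\exp(K^2)$ iterations. Here $K$ may run through any increasing unbounded sequence with bounded consecutive ratios. One then takes $K$ comparable to a sufficiently small multiple of $1/\varepsilon$. The same scaling fits a nonconvergent example to any prescribed constants.

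### 4.2. Examples for the first column

In this subsection the $v_k$ are the standard basis vectors.

**Example 4.1** ($\mu_1<1$; order $\varepsilon^{-2}$ in both columns). Let $K$ be an integer. For $k\le K^2$ take $g_k=-v_k$, $t_k=1$ and $f_k=-k$. Then $\theta_k=\mu_1$ and $d_k=\sum_{l\le k}\mu_1^{k-l}v_l$, so this is an orbit.

For $j<k$, all coordinates of $z_k-z_j$ lie in $[0,1/(1-\mu_1)]$, and those with indices $j,\dots,k-1$ are at least $1$. Hence $\|z_k-z_j\|^2\ge k-j$ and $\|z_k-z_1\|\lesssim K$. So (4.13) holds, and Lemma 4.6(a) gives (4.14).

**Example 4.2** ($\mu_1>1$; failure without Assumption 3.2). In $\mathbb R^3$, let $g_1=-v_1$. For $k\ge2$, let $g_k$ be a unit vector orthogonal to $g_{k-1}$ and $d_{k-1}$, with $\langle g_k,v_1\rangle\le0$. Then $d_k=-g_k+\mu_1d_{k-1}$ and $\|d_k\|^2=1+\mu_1^2\|d_{k-1}\|^2$. Hence
$$\mu_1^{k-1}\le\langle d_k,v_1\rangle\le\|d_k\|\lesssim\mu_1^{k-1}.$$
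Take $t_k=\mu_1^{1-k}$ and $f_{k+1}=f_k-t_k$. The values $f_k$ are bounded, so Lemma 4.6(b) gives a problem that satisfies Assumption 3.1 and has $\|u_k\|=1$ for all $k$.

For scalar PRP-type techniques, the need for a bounded level set was shown in [4].

**Example 4.3** ($\mu_1=1$; exponential order). Let $m=2$ and $Q=\mathbb R^2_+$. Work in $\mathbb R^{N+1}$ with basis $v_0,\dots,v_N$, where $v_0$ gives the first coordinate. For $1\le k\le N$, prescribe the gradients $-2v_k$ and $-2v_0$ for the two objectives at $z_k$.

Then $\zeta(z_k,d)\ge-\langle v_0+v_k,d\rangle$, with equality at $d=v_0+v_k$. It follows that $u_k=v_0+v_k$, $a_k=2$ and $\zeta(z_{k-1},u_k)=0$. By induction, for all three techniques,
$$h_k=0,\qquad\beta_k=1,\qquad d_k=kv_0+v_1+\dots+v_k,\qquad b_k=2.$$
Take $t_k=1/k$, and let both objectives decrease by $t_kb_k=2/k$ at step $k$. The strong Wolfe conditions hold. Applying Lemma 4.6(b) to each objective gives $L\lesssim1$ and $\Delta\le3+2\log N$. Now choose $N=\lceil\exp(K^2)\rceil$.

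### 4.3. The cubic lower bound

**Example 4.4** ($1\le\mu_1<2$; order $\varepsilon^{-3}$). All gradients will be unit vectors, and we always set $f_{k+1}=f_k-t_k$. A first stage raises $\|d_k\|$ to a large value $K$. A second stage keeps it there for $\lfloor K^3\rfloor$ steps.

*First stage.* For each large $\ell$ we need an orbit of length $\ell$ that satisfies (4.13) and whose points and values vary by $O(K)$, where $K:=\|d_\ell\|$. For $\mu_1>1$, the first $\ell$ terms of Example 4.2 have these properties, with $K\asymp\mu_1^\ell$.

For $\mu_1=1$ we use the spiral of Theodorus in $\mathbb C$:
$$T_0=0,\qquad T_1=1,\qquad T_{l+1}=(1+i/\sqrt l)\,T_l\quad(l\ge1).$$
Here $|T_l|=\sqrt l$, and $T_{l+1}-T_l$ is a unit vector orthogonal to $T_l$. In $\mathbb C^2=\mathbb R^4$ put
$$d_{2l-1}=(T_l,T_{l-1}),\qquad d_{2l}=(T_l,T_l),\qquad t_{2l-1}=t_{2l}=l^{-1/2},$$
and let $g_1=-d_1$ and $g_k=d_{k-1}-d_k$. Each $g_k$ with $k\ge2$ is a unit vector orthogonal to $g_{k-1}$ and $d_{k-1}$. So this is an orbit, with $K=\sqrt\ell$.

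Start at $z_1=(-2i,0)$. The first component of $z_k$ is then $-2i\Gamma_k$, where $\Gamma_{2l-1}=T_l$ and $\Gamma_{2l}=(T_l+T_{l+1})/2$. The two components of $t_kd_k$ differ by at most $t_k$. Hence $\|z_k\|$ and $f_1-f_k$ are $O(\sqrt k)$.

From $\Gamma_k$ to $\Gamma_{k+1}$, both the modulus and the argument increase by an amount $\asymp t_k$. So for $j<k$, both total increases from $\Gamma_j$ to $\Gamma_k$ are $\asymp f_j-f_k\ge t_j$. In particular, $f_j-f_k\lesssim|\Gamma_k-\Gamma_j|$.

If the total increase $\phi$ of the argument is at least $1$, then $|\Gamma_k|-|\Gamma_j|\gtrsim1$. Otherwise $|\Gamma_k-\Gamma_j|\ge|\Gamma_j|\sin\phi\gtrsim|\Gamma_j|t_j\ge1$. This proves (4.13).

*Second stage.* Let $\vartheta:=\sqrt{1-K^{-2}}$. In the real Hilbert space $L^2([1,2];\mathbb C)\oplus\mathbb R$, consider the unit vectors
$$w_j:=\big(\sqrt{1-\nu}\,\exp(ij\tau x),\ \sqrt\nu\,(-1)^j\big),\qquad j\in\mathbb Z.$$
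With $I_l(\tau):=\int_1^2(1-\cos l\tau x)\,dx$, we choose $\tau$ and $\nu$ so that
$$\begin{aligned}1-\langle w_j,w_{j-1}\rangle&=(1-\nu)I_1(\tau)+2\nu=1-\vartheta,\\ 1-\langle w_j,w_{j-2}\rangle&=(1-\nu)I_2(\tau)=\frac{\mu_1}{\vartheta K^2}.\end{aligned}\tag{4.15}$$

To see that this is possible for large $K$, note that $I_l(\tau)\sim\frac76l^2\tau^2$ as $\tau\to0$, and that $1-\vartheta\sim\frac12K^{-2}$. Let $\tau_*$ be the first positive root of $I_1(\tau)=1-\vartheta$. On $[0,\tau_*]$, the first equation defines a continuous function $\nu(\tau)\in[0,1-\vartheta]$ with $\nu(\tau_*)=0$. The quantity $(1-\nu)I_2$ equals $0$ at $\tau=0$ and $(2+o(1))K^{-2}$ at $\tau_*$. Since $\mu_1<2$, the second equation has a solution in between, and this solution satisfies $\tau\asymp1/K$.

Set $\tilde d_j:=Kw_j$ and $\tilde g_j:=\vartheta\tilde d_{j-1}-\tilde d_j$. By (4.15),
$$\|\tilde g_j\|=1,\qquad\langle\tilde g_j,\tilde d_{j-1}\rangle=0,\qquad\langle\tilde g_j,\tilde g_{j-1}\rangle=\vartheta K^2\big(\vartheta^2-\langle w_j,w_{j-2}\rangle\big)=\mu_1-\vartheta>0.$$
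So these vectors satisfy the recursion in (4.11), with $\theta_j=\vartheta$.

*Joining the stages.* The pairs $(\tilde g_0,\tilde d_0)$ and $(g_\ell,d_\ell)$ both have norms $1$ and $K$ and inner product $-1$. After enlarging $n$, we can therefore embed the span of $\{\tilde g_j,\tilde d_j:0\le j\le K^3\}$ in $\mathbb R^n$ by a linear isometry that identifies the two pairs. Continue the orbit with $g_{\ell+j}:=\tilde g_j$ and $t_{\ell+j}:=1/K$ for $1\le j\le K^3$. The step $t_\ell$ is chosen below.

Two second-stage points whose indices differ by $l\ge1$ have squared distance
$$(1-\nu)\int_1^2\frac{\sin^2(l\tau x/2)}{\sin^2(\tau x/2)}\,dx+\nu\,\frac{1-(-1)^l}2.$$
This is $O(K^2)$. It is also $\gtrsim\min\{l,K\}^2$, because $\int_1^2\sin^2(sx)\,dx\gtrsim\min\{s^2,1\}$. The values at the two points differ by $l/K$, and $1+l/K\le2\min\{l,K\}^2$ for $1\le l\le K^3$. So (4.13) holds within the second stage.

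Both stages have diameter $O(K)$, and $\|d_\ell\|=K$. We take $t_\ell$ to be a constant large enough that the stages are at distance at least $K$ from each other. All values differ by $O(K^2)$, so (4.13) holds for the whole orbit. Lemma 4.6(a) now gives (4.14), with more than $K^3$ iterates at which $\|u_k\|=1$.

### 4.4. Failure on bounded level sets

Suppose that $\langle g_k,d_{k-1}\rangle=0$ and $\theta_k>0$. Then the direction of $d_k$ is obtained by turning $d_{k-1}$ towards $-g_k$ through an angle $\alpha_k\in(0,\pi/2)$. With $\alpha_1:=\pi/2$, formula (4.11) gives
$$\sin\alpha_k=\frac{\|g_k\|}{\|d_k\|},\qquad\cot\alpha_k=\frac{\theta_k\|g_k\|}{\|g_{k-1}\|\sin\alpha_{k-1}}.\tag{4.16}$$

Now let $\mu_1\ge2$. Suppose also that the data at $z_k$ and $z_{k+1}$ come from a quadratic whose Hessian is a positive multiple of the identity, and that $z_{k+1}$ minimizes this quadratic along $d_k$. Then (4.12) holds, and $g_{k+1}$ is the orthogonal projection of $g_k$ onto $d_k^\perp$. Hence
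$$\|g_{k+1}\|=\|g_k\|\cos\alpha_k,\qquad\theta_{k+1}=\mu_1-1,\qquad\cot\alpha_{k+1}=(\mu_1-1)\cot\alpha_k.\tag{4.17}$$
For $\mu_1=2$ this is Powell's constant-angle spiral for the FR technique [14]. For $\mu_1>2$ it is the classical mechanism by which a multiple of the FR parameter larger than one can fail.

**Example 4.5** ($\mu_1>2$). In $\mathbb R^2$ take $z_1=(-1,1)$, $g_1=(-1,0)$, $f_1=1$ and $z_2=(0,1)$. From $z_2$ on, use the data of $\frac12\|z\|^2$ and its exact line minimizers. By (4.16) and (4.17),
$$\cot\alpha_k=\mu_1(\mu_1-1)^{k-2}\qquad(k\ge2).$$
Hence $\inf_k\|g_k\|=\prod_{k\ge2}\cos\alpha_k>0$. All points except $z_1$ lie in the unit disc and carry the data of one quadratic, so (2.4) holds for some $M$. Apply Lemma 4.6(a).

At $\mu_1=2$ the angle in (4.17) stays constant, so a single spiral converges to its centre. We obtain a counterexample by joining half-turns of different spirals with long steps, each of which halves the angle.

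**Example 4.6** ($\mu_1=2$). Work in $\mathbb R^5=\mathbb R\times\mathbb R^2\times\mathbb R^2$. For $j\ge2$ put
$$N_j=2^j,\qquad\varphi_j=\frac\pi{N_j},\qquad\eta_j=2^{-j/2},\qquad X_j=\big((-1)^{\lfloor j/2\rfloor},\eta_j\big),\qquad\xi_j=\big((-1)^j,0,0\big).$$
Let $P_j=(0,X_j,X_{j+1})$ for even $j$ and $P_j=(0,X_{j+1},X_j)$ for odd $j$. Let $v_j$ be the unit vector in the direction of $P_{j+1}-P_j$. The vectors $\xi_j,v_j,v_{j+1}$ lie in different factors of $\mathbb R^5$, so they are mutually orthogonal.

Define
$$R_j=\frac{\|P_{j+1}-P_j\|}{1+\cos^{N_j}\varphi_j},\qquad o_j=\xi_j+P_j+R_jv_j,$$
$$G_2=1,\qquad G_{j+1}=G_j\cos^{N_j-1}\varphi_j\,\cos^2\frac{\varphi_j}2,$$
and, for a constant $A$ chosen below,
$$\Psi_j(z)=A2^{-j}+\frac{G_j}{2R_j}\big(\|z-o_j\|^2-R_j^2\big).$$
We have $\cos^{N_j}\varphi_j=1-O(\eta_j^2)$ and $\|P_{j+1}-P_j\|=2+O(\eta_j^2)$. Therefore $G_j$ decreases to a limit $G_\infty>0$, and
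$$G_j=G_\infty+O(\eta_j^2),\qquad R_j=1+O(\eta_j^2),\qquad o_j=\xi_j+\tfrac12(P_j+P_{j+1})+O(\eta_j^2).\tag{4.18}$$

*Arc $j$* consists of the points
$$z_{j,l}=o_j+R_j\cos^l\varphi_j\,\big(\sin(l\varphi_j)\,\xi_j-\cos(l\varphi_j)\,v_j\big),\qquad0\le l<N_j,$$
with the values and gradients of $\Psi_j$. The sequence starts with $z_1=P_2$, $g_1=-2\xi_2$, $f_1=1+A/4$, and then runs through arcs $2,3,\dots$ in order. The gradient at $z_{j,l}$ has norm $G_j\cos^l\varphi_j\ge G_\infty$.

*The sequence is an orbit.* We show by induction that it reaches $z_{j,0}=\xi_j+P_j$ in the direction $\xi_j$ and turns there through $\varphi_j$. The first step, with $t_1=1/2$, satisfies (4.12). Formula (4.16) gives $\cot\alpha_2=1$, so the claim holds for $j=2$.

Assume the claim for $j$. By (4.17), the turning angle equals $\varphi_j$ throughout the arc. The direction leaving $z_{j,l}$ is
$$\cos((l+1)\varphi_j)\,\xi_j+\sin((l+1)\varphi_j)\,v_j,$$
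and $\Psi_j$ is minimized on this ray at the point given by the formula for $z_{j,l+1}$.

For $l=N_j-1$, the direction is $-\xi_j=\xi_{j+1}$ and the minimizing point is $\xi_j+P_{j+1}$. The ray therefore passes through $z_{j+1,0}=\xi_{j+1}+P_{j+1}$, and we take the long step to that point. The gradient there is $-G_{j+1}v_{j+1}$, which is orthogonal to both the previous direction and the previous gradient. So $\theta=2$, and by (4.16) the new turning angle has cotangent
$$\frac{2G_{j+1}}{G_j\cos^{N_j-1}\varphi_j\,\sin\varphi_j}=\cot\frac{\varphi_j}2=\cot\varphi_{j+1}.$$

The long steps have bounded length, so on them $t_k\|g_k\|^2=\|s_k\|\|g_k\|\sin\varphi_j=O(2^{-j})$. The value drops by $A2^{-j-1}-O(2^{-j})$. The implied constants do not depend on $A$, so one sufficiently large $A$ gives (4.12) for all $j$.

*The data satisfy (2.4).* All data are bounded, so pairs of points whose distance is bounded below satisfy (2.4) with a uniform constant. So do pairs on the same arc, because the Hessians of the $\Psi_j$ are uniformly bounded.

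Even arcs have first coordinate at least $1$, odd arcs have first coordinate at most $-1$, and $z_1$ has first coordinate $0$. On arc $j$, one of the two $\mathbb R^2$-components is constant and equal to $X_{j+1}$. Which component it is depends only on the parity of $j$. So arcs $j<j'$ of equal parity are at distance at least $\|X_{j+1}-X_{j'+1}\|$. This is at least $2$ unless $j'\equiv j\pmod4$, and in that case it is at least $\eta_j/2$.

It remains to treat $j'\equiv j\pmod 4$. Let $\bar o_j$ be $\xi_j+\frac12(P_j+P_{j+1})$ with its third and fifth coordinates replaced by zero, and put
$$\bar\Psi_j(z)=\tfrac12G_\infty\big(\|z-\bar o_j\|^2-1\big).$$
This quadratic depends only on $j$ modulo $4$.

The third and fifth coordinates of $o_j$, and of the points of arc $j$, are $O(\eta_j)$. By (4.18), the other coordinates of $o_j-\bar o_j$ are $O(\eta_j^2)$. Hence, on arc $j$,
$$\Psi_j-\bar\Psi_j=O(\eta_j^2),\qquad\nabla\Psi_j-\nabla\bar\Psi_j=O(\eta_j).$$
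The data on arcs $j$ and $j'$ thus differ from those of a single quadratic by $O(\eta_j^2)$ in value and $O(\eta_j)$ in gradient. Since the arcs are at distance at least $\eta_j/2$, (2.4) holds with a uniform constant.

Lemma 4.6(a) now gives a function on $\mathbb R^5$ with Lipschitz gradient and bounded level set, and a run with $\|u_k\|\ge G_\infty$ for all $k$.

*Proof of Theorem 4.3.* Theorems 3.1 and 3.2 give the upper bounds. After scaling, Examples 4.1–4.3 give the lower bounds and failures in the first column. Examples 4.1 and 4.4–4.6 give those in the second. All the examples use strong Wolfe steps. □

## 5. CONCLUDING REMARKS

For Lipschitz Jacobians, Wolfe steps with $\rho\le1/2$ and $\mu_2>\mu_1$, the YPR, YLS and YHS techniques have two thresholds. They retain the $O(\varepsilon^{-2})$ iteration bound of steepest descent exactly when $\mu_1<1$. They are guaranteed to converge on bounded level sets exactly when $\mu_1<2$. The upper bounds hold for all $0<\rho<\sigma<1$, with constants independent of the dimensions and of the cone.

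Our bounds count iterations, not the evaluations made inside the line search. The steps in the examples satisfy $\zeta(z_{k+1},d_k)=0$, but they need not be the first or the global minimizers along the search ray. A particular line search may therefore behave better than Table 1 indicates.
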